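# A Short Proof that Greedy Beats 1 − 1/e in Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khanna and Lucier's theorem states that, for influence maximization in undirected networks under the independent cascade model, the greedy algorithm has approximation factor at least $1-1/e+c$ for an absolute constant $c>0$. We give a short, self-contained proof that allows arbitrary edge probabilities, vertex weights and sets of permitted seeds.

The only percolation result we import is Harris's inequality. The XYZ Lemma of the original proof, together with the analysis needed to apply it, is replaced by one linear inequality that is proved by induction on the number of edges.

## 1 Introduction

In the independent cascade model, each edge of a network is retained independently with a given probability, and a set of seeds influences every vertex that it can reach along retained edges. The influence maximization problem asks for $k$ seeds of largest expected influence. Kempe, Kleinberg and Tardos [8] showed that this objective is monotone and submodular, so choosing seeds greedily gives a $(1-1/e)$-approximation. In directed networks that factor is tight.

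Khanna and Lucier [9] discovered that in undirected networks greedy does better by an absolute constant. Their argument is long. It decomposes the optimal solution in several stages, proves a three-point connection inequality (the XYZ Lemma) by coupling lexicographically minimal paths, and then isolates "good" and "exclusive" vertices to which that inequality can be applied.

**Our Results and Techniques.** We reprove their main theorem in full generality. The constant is explicit but tiny, since we have chosen parameters to keep the arithmetic easy. The three-step plan is that of [9], and our contribution is a short argument for each step.

1. If greedy is close to its worst case, then the optimal seeds make nearly equal and nearly disjoint contributions. We express this by one number, the *imbalance*, and need no decomposition of the optimum.
2. If the imbalance is small, then for any set $S$, not many more than $|S|$ optimal seeds have a noticeable probability of being connected to $S$. This is the Connectivity Lemma.
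3. The remaining optimal seeds share little influence with $S$. This is the Overlap Lemma. When $S$ consists of the first four fifths of the greedy solution, it shows that one of these seeds has a larger marginal value than greedy's performance allows.

The main simplification is in the third step. We must bound the probability that a vertex $j$ is connected both to $S$ and to a set $Q$, given that each single member of $Q$ is rarely connected to $S$. To see what is possible, take a star centered at $j$, with an edge of probability $1/2$ to a vertex $s$ and edges of probability $1/n$ to the $n$ vertices of $Q$. Each vertex of $Q$ is connected to $s$ with probability only $1/(2n)$, yet $j$ is connected to both $Q$ and $s$ with constant probability. In this example, however, $j$ is often connected to two vertices of $Q$.

The Overlap Lemma says that this is the only obstruction. It treats all of $Q$ at once, so it can simply be summed over $j$. It is also linear in the probabilities involved, so it can be proved by conditioning on one edge at a time.

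**Related work.** Influence maximization originates with Domingos and Richardson [5], and the general analysis of greedy is due to Nemhauser, Wolsey and Fisher [11]. Schoenebeck, Tao and Yu [12] showed that greedy gains no constant on undirected networks in the linear threshold model.

Gladkov [6, Theorem 6.2] proved the XYZ inequality with constant $8$ in place of $4$, using decision-tree extensions of the Harris and van den Berg–Kesten inequalities. De Azevedo and Hennebelle [1], who study adaptivity gaps, report gaps that they could not resolve in the argument of [9]. The shortest earlier route to the theorem that we know is to substitute Gladkov's inequality into [9], which leaves the rest of that proof in place. We use no result from either paper. When $Q$ and $S$ are single vertices, our Overlap Lemma is Gladkov's inequality (14) with a worse constant. His proof also uses a stopped exploration of a component, with a different stopping rule.

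The resampling argument in Lemma 1 is standard. Part (a) of that lemma is an easy unconditioned relative of the inequalities of van den Berg and Kahn [3] and of van den Berg, Häggström and Kahn [2]. Part (b) is a special case of the van den Berg–Kesten inequality [4]. The idea of Lemma 6 comes from Kozma and Nitzan [10, Lemmas 1 and 2], who derive stronger conditional statements from [2].

## 2 Preliminaries

An instance consists of a finite undirected graph $G=(V,E)$, edge probabilities $p_e\in[0,1]$, vertex weights $w(j)\ge0$, a set $U\subseteq V$ of permitted seeds, and a budget $1\le k\le|U|$. The random graph $H$ has vertex set $V$ and contains each edge $e$ independently with probability $p_e$. For $A\subseteq V$, let $C(A)$ be the set of vertices whose component in $H$ meets $A$. We write $A\to B$ if some component meets both $A$ and $B$, and we often omit the braces around a single vertex.

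For a property of a vertex set $C$, let $\mu[\,\cdot\,]$ be the expected total weight of the components with that property:
$$\mu[C\text{ has the property}]=\sum_{j\in V}w(j)\Pr[C(j)\text{ has the property}].$$
The influence of $S$ is $\mathrm{val}(S)=\mu[C\cap S\ne\emptyset]$. The marginal value of $A$ given $S$ is
$$\mathrm{val}(A\mid S)=\mathrm{val}(A\cup S)-\mathrm{val}(S)=\mu[C\cap A\neq\emptyset,\ C\cap S=\emptyset].$$
This formula shows that $\mathrm{val}$ is monotone and submodular.

Let $O=\mathrm{OPT}$ be a $k$-subset of $U$ of largest influence. We exclude the trivial case $\mathrm{val}(O)=0$ and scale the weights so that
$$\mathrm{val}(O)=k.$$

**The greedy algorithm.** Starting from $S_0=\emptyset$, greedy forms $S_{t+1}$ by adding to $S_t$ a vertex of $U\setminus S_t$ of largest marginal value, breaking ties arbitrarily. Its output is $\mathrm{GRD}=S_k$. We use two familiar facts:
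$$\mathrm{val}(v\mid S_t)\le \mathrm{val}(S_t)/t\qquad(v\in U,\ 1\le t\le k),\tag{1}$$
$$k-\mathrm{val}(\mathrm{GRD})\le(1-1/k)^{k-t}\,\bigl(k-\mathrm{val}(S_t)\bigr)\qquad(0\le t\le k).\tag{2}$$
The first holds because each of the first $t$ steps gained at least $\mathrm{val}(v\mid S_t)$. The second holds because $\sum_{o\in O}\mathrm{val}(o\mid S_i)\ge k-\mathrm{val}(S_i)$, so each step closes at least a $1/k$ fraction of the remaining gap.

**Two consequences of Harris's inequality.** Harris's inequality [7] states that if $\mathcal A$ and $\mathcal B$ are increasing events of finitely many independent bits, then $\Pr[\mathcal A\cap\mathcal B]\ge\Pr[\mathcal A]\Pr[\mathcal B]$.

For $R\subseteq V$, let $H^R=H-C(R)$ be the graph formed by the components of $H$ that avoid $R$. In particular, $H^\emptyset=H$. Call a property of subgraphs of $G$ *increasing* if it is preserved by adding vertices and edges.

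**Lemma 1.** *Let $R\subseteq V$.*

*(a) The probability that $H^R$ has two given increasing properties is at least the product of their individual probabilities.*

*(b) For $A,B\subseteq V$ and $o\in V$, we have $\Pr[A\to R\text{ in }H,\ B\to o\text{ in }H^R]\le\Pr[A\to R]\Pr[B\to o]$.*

*Proof.* The event $C(R)=K$ depends only on edges with an endpoint in $K$. So if $H'$ is an independent copy of $H$, then $(C(R),H^R)$ has the same distribution as $(C(R),H'-C(R))$, where $C(R)$ is still computed in $H$. The graph $H'-C(R)$ is contained in $H'$, which gives (b). It can only grow when an edge is added to $H'$ or removed from $H$. Hence (a) is Harris's inequality for the bits $\mathbf 1[e\in H']$ and $\mathbf 1[e\notin H]$. □

The next lemma says that a set which rarely reaches two targets has only one target that it can reach often.

**Lemma 2.** *Let $R,B,Q\subseteq V$ with $Q\ne\emptyset$, and let $D$ be the random set of vertices of $Q$ connected to $B$ in $H^R$. For every $\theta>0$ there is a vertex $o\in Q$ such that*
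$$\Pr[D\not\subseteq\{o\}]\le\theta+\Pr[|D|\ge2]/\theta.$$

*Proof.* Write $Q=\{o_1,\dots,o_n\}$. Let $i\in\{1,\dots,n\}$ be the largest index such that $D$ meets $\{o_1,\dots,o_{i-1}\}$ with probability at most $\theta$, and take $o=o_i$. If $i=n$, we are done. Otherwise $D$ meets $\{o_1,\dots,o_i\}$ with probability greater than $\theta$, so Lemma 1(a) gives
$$\theta\cdot\Pr[D\text{ meets }\{o_{i+1},\dots,o_n\}]\le\Pr[|D|\ge2].$$
A union bound finishes the proof. □

## 3 Main Result: The Greedy Algorithm Beats 1 − 1/e

**Theorem 1** (Khanna and Lucier [9])**.** *There is an absolute constant $c>0$ such that every undirected instance with $\mathrm{val}(\mathrm{OPT})>0$ satisfies*
$$\mathrm{val}(\mathrm{GRD})>(1-1/e+c)\,\mathrm{val}(\mathrm{OPT}).$$

Our proof gives $c=10^{-39}$. Section 3.1 shows that a counterexample would have small imbalance. Section 3.2 rules this out using two lemmas, which are proved in Sections 4 and 5.

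### 3.1 Reduction to Instances of Small Imbalance

Define the contribution of a seed $o\in O$ and the *imbalance* of $O$ by
$$m(o)=\mu[C\cap O=\{o\}],\qquad \Delta=\sum_{o\in O}\max\{0,\,1-m(o)\}.$$
The imbalance also bounds the weight that optimal seeds share with each other:
$$\mu[|C\cap O|\ge2]=k-\sum_{o\in O}m(o)\le\Delta.\tag{3}$$

**Lemma 3.** *Let $0<\epsilon\le1/4$. If $\mathrm{val}(\mathrm{GRD})\le(1-e^{-1-\epsilon^2})k$, then $k\ge1/(2\epsilon^2)$ and $\Delta\le6\epsilon k$.*

*Proof.* By (2) with $t=0$, we have $e^{-1-\epsilon^2}\le(1-1/k)^k\le e^{-1-1/(2k)}$. This gives the bound on $k$, and in particular $\epsilon k\ge2$.

Now let $t=\lceil\epsilon k\rceil\le\frac32\epsilon k$ and $R=S_t$. By (2),
$$k-\mathrm{val}(R)\ge e^{1-t/k}\cdot e^{-1-\epsilon^2}k\ge k-t-\epsilon^2k.$$
Hence $\mathrm{val}(R)\le(1+\epsilon)t\le2\epsilon k$. For $o\in O$, put
$$a(o)=\mathrm{val}(o\mid R),\qquad b(o)=\mu[C\cap O=\{o\},\ C\cap R=\emptyset].$$
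Every component that meets $O$ and avoids $R$ is counted at least twice in $\sum_o(a(o)+b(o))$. This sum is therefore at least $2\,\mathrm{val}(O\mid R)\ge2k-4\epsilon k$.

We also have $b(o)\le m(o)$, and (1) gives $b(o)\le a(o)\le1+\epsilon$. Thus
$$\max\{0,1-m(o)\}\le1+\epsilon-b(o)\le2+2\epsilon-a(o)-b(o).$$
Summing over $o\in O$ yields $\Delta\le6\epsilon k$. □

### 3.2 Proving Theorem 1 for Instances of Small Imbalance

The first lemma supplies many optimal seeds that are rarely connected to a given set.

**Lemma 4** (Connectivity Lemma)**.** *Let $0<\delta<1$ and suppose that $\Delta\le\delta^6k$. For every $S\subseteq V$ with $|S|\le k$, at most $|S|+4\delta k$ vertices $o\in O$ satisfy $\Pr[o\to S]>\delta^2$.*

The second converts rare connections into a small overlap of influence.

**Lemma 5** (Overlap Lemma)**.** *Let $0<\delta<1$, and let $Q,S\subseteq V$ satisfy $\Pr[o\to S]\le\delta^2$ for all $o\in Q$. Then for every vertex $j$,*
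$$\Pr[j\to Q,\ j\to S]\le4\delta\Pr[j\to Q\cup S]+\delta^{-2}\Pr[|C(j)\cap Q|\ge2].$$

*Proof of Theorem 1.* Set $\delta=10^{-3}$ and $\epsilon=10^{-19}$. Since $1-e^{-1-\epsilon^2}>1-1/e+10^{-39}$, it suffices to derive a contradiction from
$$\mathrm{val}(\mathrm{GRD})\le(1-e^{-1-\epsilon^2})k.$$
Under this assumption $\mathrm{val}(\mathrm{GRD})\le0.64k$, and Lemma 3 gives $k\ge100$ and $\Delta\le\delta^6k$.

Let $S$ consist of the first $\lceil4k/5\rceil$ greedy seeds, and let
$$Q=\{o\in O:\Pr[o\to S]\le\delta^2\}.$$
Lemma 4 gives $|Q|\ge k/5-1-4\delta k\ge k/10$. By (1), every $o\in O$ has $\mathrm{val}(o\mid S)\le0.64k/(0.8k)=4/5$. Of the weight counted by $m(o)$, at most $\mathrm{val}(o\mid S)$ lies in components that avoid $S$. Therefore
$$\mu[C\text{ meets both }Q\text{ and }S]\ \ge\ \sum_{o\in Q}\Bigl(m(o)-\frac45\Bigr)\ \ge\ \frac{|Q|}5-\Delta\ >\ \frac k{100}.$$

On the other hand, multiply the inequality of Lemma 5 by $w(j)$ and sum over $j$. Using (3) and $\mathrm{val}(Q\cup S)\le\mathrm{val}(O)+\mathrm{val}(S)\le2k$, we get
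$$\mu[C\text{ meets both }Q\text{ and }S]\ \le\ 4\delta\,\mathrm{val}(Q\cup S)+\delta^{-2}\Delta\ \le\ (8\delta+\delta^4)k\ <\ \frac k{100}.$$
The two bounds contradict each other. □

## 4 Proof of the Connectivity Lemma

Let $Z$ be the number of optimal seeds that share their component with another optimal seed. We first show that $Z$ is small on average.

**Lemma 6.** $\mathbb E[Z]\le2\Delta$.

*Proof.* For nonempty $X\subseteq O$, let $\pi(X)$ be the probability that some component of $H$ meets $O$ in exactly $X$. Fix a vertex $j$, and consider two increasing properties of $H^{O\setminus X}$:

- One component contains all of $X$. This has probability $\pi(X)$.
- $j\to X$. This holds whenever $C(j)\cap O=\{o\}$ for some $o\in X$.

If both hold, then $C(j)\cap O=X$. So Lemma 1(a) gives
$$\Pr[C(j)\cap O=X]\ge\pi(X)\sum_{o\in X}\Pr[C(j)\cap O=\{o\}].$$
Multiply by $w(j)$, and sum over all $j$ and all $X$ with $|X|\ge2$. By (3),
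$$\Delta\ \ge\ \sum_{|X|\ge2}\pi(X)\sum_{o\in X}m(o)\ =\ \sum_{o\in O}m(o)\Pr[o\to O\setminus\{o\}]\ \ge\ \mathbb E[Z]-\Delta.$$
The last step uses $mq\ge q-\max\{0,1-m\}$ for $q\in[0,1]$. □

*Proof of Lemma 4.* Write $S=\{s_1,\dots,s_r\}$. Let $D_i$ be the set of vertices of $O$ connected to $s_i$ in $H^{\{s_1,\dots,s_{i-1}\}}$. Thus $D_i=C(s_i)\cap O$ if $s_i$ is the first member of $S$ in its component, and $D_i=\emptyset$ otherwise.

The sets $D_i$ are disjoint and their union is $C(S)\cap O$. At most $Z/2$ of them have two or more elements, so Lemma 6 gives $\sum_i\Pr[|D_i|\ge2]\le\Delta$. Applying Lemma 2 to each $D_i$ with $\theta=\delta^3$, we obtain fixed vertices $o_1,\dots,o_r\in O$ such that
$$\sum_i\Pr[D_i\not\subseteq\{o_i\}]\le\delta^3r+\Delta/\delta^3\le2\delta^3k.$$

Let $F=\{o_1,\dots,o_r\}$. A vertex of $O\setminus F$ that is connected to $S$ is either counted by $Z$ or is the only element of some $D_i$. In the latter case $D_i\not\subseteq\{o_i\}$. Taking expectations,
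$$\sum_{o\in O\setminus F}\Pr[o\to S]\le\mathbb E[Z]+2\delta^3k\le4\delta^3k.$$
At most $4\delta k$ terms of this sum exceed $\delta^2$. Since $|F|\le|S|$, the lemma follows. □

## 5 Proof of the Overlap Lemma

**Proof Overview.** Put $T=Q\cup S$. Imagine growing the component of $j$ one edge at a time, and stopping once the conditional probability of reaching $T$ exceeds $\delta$. At that point an additive error of $\delta^2$ is affordable, so Lemma 2 lets us replace $Q$ by a single vertex $o$, and we may ignore the event $o\to S$. What remains is the event that the explored set reaches $o$ and $S$ through different components of the unexplored edges. The newest vertex lies in at most one of these components, and the older vertices reach $T$ with probability at most $\delta$. We now write this argument as an induction.

*Proof of Lemma 5.* We may assume $Q\neq\emptyset$. Call a set $B\subseteq V$ *admissible* in $G$ if there is a vertex $v\in B$ with $\Pr[B\setminus\{v\}\to T]\le\delta$. Every single vertex is admissible, so it suffices to prove that every admissible $B$ satisfies
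$$\Pr[B\to Q,\ B\to S]\le4\delta\Pr[B\to T]+\delta^{-2}\Pr[|C(B)\cap Q|\ge2].\tag{4}$$
We use induction on the number of edges of $G$. Deleting an edge preserves the hypothesis that $\Pr[o\to S]\le\delta^2$ for all $o\in Q$. Let $u=\Pr[B\to T]$.

**Case 1: $u\le\delta$.** Then $B\cap T=\emptyset$. If no edge of $G$ leaves $B$, the left side of (4) is zero. Otherwise choose an edge $e=xy$ with $x\in B$ and $y\notin B$.

In $G-e$, the set $B$ reaches $T$ with probability at most $\delta$. So both $B$ and $B\cup\{y\}$ are admissible in $G-e$, and by induction both satisfy (4) there. If $e$ is absent from $H$, then $C(B)$ is the set reached from $B$ in $H-e$. If $e$ is present, then $C(B)$ is the set reached from $B\cup\{y\}$ in $H-e$. All three events in (4) are determined by $C(B)$. Averaging the two inequalities with weights $1-p_e$ and $p_e$ therefore proves (4) in $G$.

**Case 2: $u>\delta$.** By admissibility, choose $A=B\setminus\{v\}$ with $\Pr[A\to T]\le\delta$. Lemma 2, with $R=\emptyset$ and $\theta=\delta^2$, gives a vertex $o\in Q$ such that
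$$\Pr[B\to Q\setminus\{o\}]\le\delta^2+\delta^{-2}\Pr[|C(B)\cap Q|\ge2].$$
By hypothesis we also have $\Pr[o\to S]\le\delta^2$.

Suppose that $B\to Q$ and $B\to S$, but neither $B\to Q\setminus\{o\}$ nor $o\to S$. Then one vertex of $B$ lies in $C(S)$, and a different vertex of $B$ is connected to $o$ in $H^S$. At least one of these two vertices belongs to $A$. So one of the events
$$\{A\to S\text{ in }H,\ B\to o\text{ in }H^S\},\qquad\{B\to S\text{ in }H,\ A\to o\text{ in }H^S\}$$
occurs. By Lemma 1(b), each has probability at most $\Pr[A\to T]\Pr[B\to T]\le\delta u$. Altogether,
$$\Pr[B\to Q,\ B\to S]\le2\delta^2+2\delta u+\delta^{-2}\Pr[|C(B)\cap Q|\ge2].$$
Since $\delta^2<\delta u$, this proves (4).

When $G$ has no edges, neither case invokes the induction hypothesis, so the base case is covered as well. □

## References

[1] G. de Azevedo and U. Hennebelle. Adaptivity gaps for influence maximization: Percolation and depletion. arXiv:2611.39973, 2026.

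[2] J. van den Berg, O. Häggström, and J. Kahn. Some conditional correlation inequalities for percolation and related processes. *Random Structures & Algorithms*, 29(4):417–435, 2006.

[3] J. van den Berg and J. Kahn. A correlation inequality for connection events in percolation. *Annals of Probability*, 29(1):123–126, 2001.

[4] J. van den Berg and H. Kesten. Inequalities with applications to percolation and reliability. *Journal of Applied Probability*, 22(3):556–569, 1985.

[5] P. Domingos and M. Richardson. Mining the network value of customers. In *KDD*, pages 57–66, 2001.

[6] N. Gladkov. Percolation inequalities and decision trees. arXiv:2408.08457, 2024.

[7] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

[8] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, pages 137–146, 2003.

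[9] S. Khanna and B. Lucier. Influence maximization in undirected networks. In *SODA*, 2014.

[10] G. Kozma and S. Nitzan. A reduction of the $\theta(p_c)=0$ problem to a conjectured inequality. arXiv:2401.12397, 2024.

[11] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14:265–294, 1978.

[12] G. Schoenebeck, B. Tao, and F.-Y. Yu. Limitations of greed: Influence maximization in undirected networks re-visited. In *AAMAS*, 2020. arXiv:2002.11679.
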